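# Rounds, Sample Sizes and the Exact Resolution of Additive Perturbation Studies of Contractive Linear Regulatory Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** One independent perturbation per gene, with known targets, identifies a cyclic linear regulatory network when the sample size is unlimited. Real studies have fewer individuals than genes, and they proceed in a few rounds, each planned from the results of earlier ones. We ask how accurately the best such study can recover a network that need not be sparse.

**Results:** We consider linear cyclic networks on $p$ genes whose matrix of direct effects has spectral norm at most $\rho<1$. Perturbations are additive, have known targets and sizes, and are applied in a fixed number $r$ of adaptive rounds. As $p\to\infty$, and away from explicit transition sample sizes, the minimax error for a direct effect, over all designs and estimators, converges to exactly $\rho^{D+1}$. The integer $D$ solves a knapsack problem in the sizes of the rounds and does not depend on their order. For rounds of size $p^{\alpha}$, with $0<\alpha<1$ and $1/(1-\alpha)$ not an integer, $D=r\lfloor 1/(1-\alpha)\rfloor$. The lower bound holds even for noise-free data and perturbations of unlimited strength. A polynomial-time algorithm attains it under hidden confounding of bounded covariance, and can use independent natural genotypes in its first round.

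## 1 INTRODUCTION

Perturbations are the main source of information about the direction of regulation among genes. Logsdon and Mezey (2010) asked which perturbations give the greatest resolution for a network with feedback. They showed that one independent perturbation per gene, such as a *cis*-acting expression quantitative trait locus (*cis*-eQTL), determines a linear network up to reversal of cycles, and uniquely if the targets are known. Their theorems need no sparsity, but they concern the population distribution. For samples of realistic size, their algorithm assumes a sparse network.

Later work has largely kept this division. Identification is understood for surgical interventions (Hyttinen *et al.*, 2012) and for unknown shifts (Rothenhäusler *et al.*, 2015), while methods and guarantees for finite samples exploit sparsity (Cai *et al.*, 2013; Chen *et al.*, 2018; Hütter and Rigollet, 2020). Regulation may, however, include very many weak effects (Boyle *et al.*, 2017). It has also long been proposed that perturbations be chosen in light of earlier results (Tegnér *et al.*, 2003). The value of a limited number of rounds has been studied for acyclic graphs when sampling error is ignored (Choo and Shiragur, 2023). To our knowledge, the best accuracy attainable for a dense cyclic network, given the number and sizes of the rounds, has not been determined.

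The closest mathematical results come from two other areas. Kong and Valiant (2018) estimate the unexplained variance of a dense, well-conditioned regression from about $p^{1-1/k}$ passive observations, with error exponentially small in $k$, and give corresponding lower bounds. We borrow their idea of estimating matrix polynomials without bias, and their exponents reappear in our single-round case. In numerical linear algebra, lower bounds are known for the total number of adaptive matrix-vector products (Simchowitz *et al.*, 2018; Chewi *et al.*, 2023; Dereziński *et al.*, 2026; Chen *et al.*, 2026) and for the number of rounds in low-rank recovery (Kacham and Woodruff, 2023). In our problem large samples can substitute for rounds, so the two resources must be treated together.

Here we determine their exact trade-off for contractive linear networks under additive perturbations of known size. Suppose that the $j$-th largest of a fixed number of rounds has $p^{\alpha_{(j)}}$ individuals. Regard it as an item of value $j$ and cost $1-\alpha_{(j)}$, available in unlimited supply. Let $D$ be the largest total value whose cost is below one. Apart from boundary cases, the limiting minimax error is $\rho^{D+1}$.

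The main work is the lower bound, which must cover every adaptive rule. We first bound what any such rule can learn about a product of random orthogonal matrices. A coupling then shows that a nearly maximal entry can be hidden in the product, and a network construction turns this entry into a regulatory effect with no loss in the constant. The matching algorithm uses the expression profile of one individual to set the perturbation of another.

## 2 THE DIRECTED NETWORK MODEL

The expression levels $y\in\mathbb R^p$ of an individual satisfy

$$y=Wy+x+\varepsilon, \tag{1}$$

where $W_{ij}$ is the direct effect of gene $j$ on gene $i$, $x$ is the vector of perturbations and $\varepsilon$ is an error. This is the model $\mathbf{Y\Lambda}=\mathbf{XB}+\mathbf E$ of Logsdon and Mezey (2010), with $W=I-\mathbf\Lambda^T$ and one perturbation of known effect per gene. Unknown effect sizes are treated at the end of Section 5.

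We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Fix a known $\rho\in(0,1)$. A network is *admissible* if

$$\operatorname{diag}(W)=0,\qquad \|W\|\le\rho .$$

Any pattern of edges and cycles is allowed.

Each individual has a fresh error, independent of its perturbation and of everything drawn before it. The errors share a law with mean zero and covariance at most $KI$, for a fixed $K\ge1$. The covariance need not be diagonal, so $\varepsilon$ can include hidden confounders and further pleiotropic loci that are independent of $x$.

Define

$$\gamma=1-\rho^2,\qquad T=(I-W)^{-1},\qquad H=I-\gamma T .$$

Then $y=T(x+\varepsilon)$, so $T$ is the matrix of total effects. If $z=(I-W)y$, then $Hz=\rho^2y-Wy$, and expanding the squares gives

$$\|Hz\|^2-\rho^2\|z\|^2=\gamma\left(\|Wy\|^2-\rho^2\|y\|^2\right). \tag{2}$$

Hence, whenever $I-W$ is invertible, $\|W\|\le\rho$ if and only if $\|H\|\le\rho$.

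## 3 STAGED DESIGNS AND RESOLUTION

A *design* has $r$ rounds of sizes $n_1,\dots,n_r\in\{1,\dots,p\}$. In round $s$ it chooses $n_s$ vectors $x\in\mathbb R^p$ and then observes one $y$ for each. The choice may depend in any measurable way on earlier rounds and on independent randomization. A cohort with standardized *cis*-eQTL genotypes is an example of a round. Limits are taken as $p\to\infty$, with $r,\rho,K$ fixed and the $n_s$ depending on $p$.

**Definition of resolution:** The resolution of the round sizes $n_1,\dots,n_r$ is

$$R=\inf\ \sup\ \max_{i,j}\ \mathbb E\,|\widehat W_{ij}-W_{ij}| .$$

The infimum is over designs and estimators, and the supremum is over admissible networks and error laws. Moving the maximum inside the expectation defines the simultaneous resolution $R^{\max}\ge R$.

Sort the sizes as $n_{(1)}\ge\dots\ge n_{(r)}$. For $L\ge1$ put

$$\eta_L=\max\left\{\prod_{i=1}^k\frac{n_{(j_i)}}{p}\ :\ k\ge1,\ \ 1\le j_i\le r,\ \ j_1+\dots+j_k=L\right\}. \tag{3}$$

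Decreasing a part by one, or deleting a part equal to one, cannot decrease the product. Two lists of parts can also be concatenated. Therefore

$$\eta_{L+1}\le\eta_L\le1,\qquad \eta_i\eta_j\le\eta_{i+j}. \tag{4}$$

The number $p\eta_L$ will act as the effective sample size for estimating $T^L$.

**Definition of depth:** The round sizes have depth $D\ge1$ if $p\eta_D\to\infty$ and $p\eta_{D+1}\to0$.

Every sequence of sizes with $n_{(1)}\le p^{\alpha}$, for a fixed $\alpha<1$, has a subsequence that either has a depth or lies at a *transition*, meaning that some $p\eta_L$ has a finite positive limit. Our main result, Theorem 5, is that depth $D$ implies $R\to\rho^{D+1}$.

## 4 LIMITS ON ALL PERTURBATION DESIGNS

The lower bound takes three theorems. Theorem 1 bounds the part of a product of orthogonal matrices that adaptive queries reveal. Theorem 2 shows that when this part is small, a large entry of the product cannot be detected. Theorem 3 embeds the product in an admissible network.

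Fix $L\ge2$ and put $m=\lfloor p/(2L)\rfloor$. Let $O_1,\dots,O_L$ be independent, uniformly distributed $m\times m$ orthogonal matrices, which we call *links*, and let $\Pi=O_L\cdots O_1$. In round $s$, a *query scheme* submits $n_s$ vectors to each link and receives their images. It may use all answers from earlier rounds, as well as independent randomization. We assume that $N=\sum_s n_s=o(p)$.

By orthogonalizing, and adding queries if necessary, we may take the round-$s$ queries to link $l$ to be the orthonormal columns of an $m\times n_s$ matrix $Q_{l,s}$, orthogonal to all earlier queries to that link. No information is lost. The answers are $V_{l,s}=O_lQ_{l,s}$. The *transcript* consists of the randomization, the queries and the answers.

We use the following conditioning property, which is standard in the matrix-vector literature cited above.

**(U)** Given the transcript up to any round, the links are independent, and each is uniform among the orthogonal matrices that agree with its answers.

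This follows by induction on the rounds. Given the past, the next queries are fixed, and a uniform isometry conditioned on the images of fixed vectors remains uniform on their orthogonal complement.

The revealed part of link $l$, and the revealed part of a product, are

$$A_l=\sum_{s=1}^rV_{l,s}Q_{l,s}^T,\qquad M_{k,l}=A_lA_{l-1}\cdots A_k\quad(k\le l).$$

Thus $A_l$ agrees with $O_l$ on the $N$-dimensional query space and vanishes on its orthogonal complement.

We write $X=O_P(\theta)$ when $X/\theta$ is bounded in probability. By Markov's inequality, a nonnegative variable whose conditional mean is $O_P(\theta)$ is itself $O_P(\theta)$.

**Theorem 1:** For every sequence of query schemes with $N=o(p)$, and all $1\le k\le l\le L$,

$$\|M_{k,l}\|_F^2=O_P(p\,\eta_{l-k+1}).$$

**Proof:** We first record a standard estimate. Let $V$ be a uniform orthonormal frame in a fixed subspace of dimension at least $m/2$. Let $S',S''$ be fixed matrices of ranks at most $\nu',\nu''$, where $\nu',\nu''\ge1$. Then, for an absolute constant $C$,

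$$\mathbb E\|S''VS'\|^2\le C\,\|S'\|^2\|S''\|^2\,\frac{\max(\nu',\nu'')}{m}. \tag{5}$$

Indeed, $\|S''VS'\|\le\|S''\|\|S'\|\sup a^TVb$, where $a$ and $b$ range over unit vectors in the row space of $S''$ and the column space of $S'$. For fixed $a,b$, the vector $Vb$ is uniform on a sphere, so $\mathbb P(|a^TVb|>t)\le2e^{-mt^2/4}$. The supremum is at most twice the maximum over two $1/4$-nets, which can be chosen to give at most $9^{\nu'+\nu''}$ pairs (Vershynin, 2018, Chapter 4). A union bound and integration over $t$ give (5).

Now expand $M_{k,l}$ as a sum over words $\sigma=(s_k,\dots,s_l)\in\{1,\dots,r\}^{l-k+1}$ of the terms

$$M_\sigma=(V_{l,s_l}Q_{l,s_l}^T)\cdots(V_{k,s_k}Q_{k,s_k}^T).$$

Let $\nu(\sigma)$ be the smallest size of a round occurring in $\sigma$. Then $\operatorname{rank}M_\sigma\le\nu(\sigma)$.

Consider partitions of the positions of $\sigma$ into groups, not necessarily consecutive, such that no round occurs twice in a group. Give each group the weight $n/p$, where $n$ is the smallest size of a round in it. Let $\mu(\sigma)$ be the largest product of weights over such partitions. A group of $j$ distinct rounds has weight at most $n_{(j)}/p$, so $\mu(\sigma)\le\eta_{l-k+1}$. Since the number of words is bounded, it suffices to prove

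$$\nu(\sigma)\,\|M_\sigma\|^2=O_P(p\,\mu(\sigma)). \tag{6}$$

We use induction on the length of the word, for all starting links. For one letter, $\nu(\sigma)\|M_\sigma\|^2=p\mu(\sigma)$. For a longer word, let $s$ be the latest round that occurs in it.

*Case 1: $s$ occurs at a position $i<l$.* Split $\sigma$ into $\sigma'=(s_k,\dots,s_i)$ and $\sigma''=(s_{i+1},\dots,s_l)$, and write $\nu'=\nu(\sigma')$ and $\nu''=\nu(\sigma'')$. Write $M_{\sigma'}=V_{i,s}S'$, where $S'$ is the product of the remaining factors. Then $\|S'\|=\|M_{\sigma'}\|$, the rank of $S'$ is at most $\nu'$, and

$$M_\sigma=M_{\sigma''}V_{i,s}S' .$$

Condition on the transcript before round $s$ and on the round-$s$ answers of every link other than $i$. This fixes $S'$ and $M_{\sigma''}$. By (U), $V_{i,s}$ is still a uniform frame in a subspace of dimension at least $m-N$, which exceeds $m/2$ for large $p$. Since $\nu(\sigma)=\min(\nu',\nu'')$, estimate (5) shows that the conditional mean of $\nu(\sigma)\|M_\sigma\|^2$ is at most

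$$\frac Cm\cdot\nu'\|M_{\sigma'}\|^2\cdot\nu''\|M_{\sigma''}\|^2=O_P\big(p\,\mu(\sigma')\mu(\sigma'')\big).$$

Combining partitions gives $\mu(\sigma')\mu(\sigma'')\le\mu(\sigma)$, and (6) follows.

*Case 2: $s$ occurs only at position $l$.* Delete that position to obtain $\sigma'$, so that $\|M_\sigma\|\le\|M_{\sigma'}\|$. In an optimal partition for $\sigma'$, add position $l$ to a group containing a round of size $\nu(\sigma')$. This is allowed because $s$ does not occur in $\sigma'$. It gives

$$\mu(\sigma)\ge\mu(\sigma')\,\nu(\sigma)/\nu(\sigma'),$$

and (6) follows from the statement for $\sigma'$. ∎

We next plant a large entry in $\Pi$. Under the law $P_0$, let the links be as above, let $w$ be uniform on the standard basis $\{e_1,\dots,e_m\}$, and let $v$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$, all independently. The query scheme is not told $v$ or $w$. For a fixed $\kappa>0$, define $P_1$ by

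$$\frac{dP_1}{dP_0}=\frac{\exp(\kappa m\,v^T\Pi w)}{Z},\qquad Z=\mathbb E\exp(\kappa m\,e_1^Tu), \tag{7}$$

where $u$ is uniform on the unit sphere.

**Theorem 2:** Suppose that $p\eta_L\to0$ and that $p\eta_{L-1}$ is bounded away from zero. For every fixed $\kappa$ and every sequence of query schemes, the total variation distance between the laws of $(v,w,\text{transcript})$ under $P_0$ and $P_1$ tends to zero.

**Proof:** By (4), $\eta_1^L\le\eta_L$, so $\eta_1\to0$ and $N=o(p)$. The distance in question is $\mathbb E_0(1-\ell)_+$, where

$$\ell=Z^{-1}\,\mathbb E_0\left[\exp(\kappa m\,v^T\Pi w)\mid v,w,\text{transcript}\right].$$

We compare the path of $w$ through the links with the path of a uniform vector.

*(a) A coupling.* Fix the transcript, so that the links have the law in (U). Let $u_0$ be an independent uniform unit vector, and put

$$u_l=O_lu_{l-1},\qquad g_l=u_l-A_lu_{l-1}.$$

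The vector $g_l$ is orthogonal to the range of $A_l$, and $\|g_l\|^2=1-\|A_lu_{l-1}\|^2>0$ almost surely. Given $u_0,O_1,\dots,O_{l-1}$, its direction is uniform in the orthogonal complement of that range. The directions of $g_1,\dots,g_L$ are therefore independent. Define

$$\tilde u_0=w,\qquad \tilde u_l=A_l\tilde u_{l-1}+\sqrt{1-\|A_l\tilde u_{l-1}\|^2}\ \frac{g_l}{\|g_l\|}.$$

By (U), each step has the same law as an application of $O_l$. Hence $\tilde u_L$ has the conditional law of $\Pi w$.

The vector $u_L$ is uniform and independent of $v$, $w$ and the links. Reweighting by $Z^{-1}\exp(\kappa m\,v^Tu_L)$ therefore defines a probability law $P^*$ that leaves the law of $(v,w)$ unchanged. With $d_l=\tilde u_l-u_l$,

$$\ell=\mathbb E^*\left[\exp(\kappa m\,v^Td_L)\mid v,w\right]. \tag{8}$$

Under $P^*$, the pair $(v,u_L)$, the vector $w$ and the links are independent, and the links keep the law in (U). Below, $\mathbb E^*$ is taken with the transcript fixed. The symbols $O_P$ and $o_P$ refer to drawing the transcript from $P_0$ and then everything else from $P^*$. We will show that $v^Td_L=o_P(1/m)$.

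*(b) Moment bounds.* The laws of $v$, $w$ and $u_L$ under $P^*$ all have second-moment matrix $I/m$. For $u_L$ this follows from invariance under signed permutations. The same matrix is obtained for every $u_l$, because $u_l$ is the image of $u_L$ under an independent orthogonal matrix.

Fix $k\le l$, and write $M=M_{k,l}$ and $\phi=\|M\|_F^2/m$. Let $f$ denote $u_l$, or also $v$ when $l=L$. Then

$$\mathbb E^*\|Mu_{k-1}\|^2=\mathbb E^*\|Mw\|^2=\mathbb E^*\|M^Tf\|^2=\phi,\qquad \mathbb E^*(f^TMw)^2=\phi/m. \tag{9}$$

To bound $f^TMu_{k-1}$, run the path backwards. Given $v,u_L,O_L,\dots,O_{i+1}$, the difference

$$u_{i-1}-A_i^Tu_i=O_i^T(I-A_iA_i^T)u_i$$

is uniform on a sphere of radius at most one in the kernel of $A_i$. It has mean zero and covariance at most $I/(m-N)$. Iterating, and using $\|A_i\|\le1$, gives

$$u_{k-1}=M^Tu_l+\zeta,$$

where, given $(v,u_l)$, the vector $\zeta$ is a sum of martingale differences with total covariance at most $LI/(m-N)$. By Cauchy–Schwarz,

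$$\mathbb E^*|f^TMu_{k-1}|\le\phi+\sqrt{L\phi/(m-N)}. \tag{10}$$

Put $\theta_j=\eta_j$ for $1\le j<L$, and $\theta_L=\sqrt{\eta_L/p}$. The hypotheses give $\theta_L=o(1/p)$ and $\eta_j+\sqrt{\eta_j/p}=O(\theta_j)$ for all $j\le L$. Together with (4), they also show that for large $p$ the $\theta_j$ are nonincreasing and satisfy $\theta_i\theta_j\le\theta_{i+j}$ whenever $i+j\le L$.

Theorem 1 gives $\phi=O_P(\eta_{l-k+1})$. Hence (9) and (10) imply that

$$\|M_{k,l}u_{k-1}\|^2,\quad \|M_{k,l}w\|^2,\quad |f^TM_{k,l}u_{k-1}|,\quad |f^TM_{k,l}w|\quad\text{are all }O_P(\theta_{l-k+1}). \tag{11}$$

*(c) The difference between the paths.* By construction, $d_l=h_l+c_lg_l$, where

$$h_l=A_ld_{l-1},\qquad c_l=\frac{\sqrt{1-\|A_l\tilde u_{l-1}\|^2}}{\|g_l\|}-1 .$$

Unrolling this recursion gives

$$h_l=M_{1,l}(w-u_0)+\sum_{i=1}^{l-1}c_i\left(M_{i+1,l}u_i-M_{i,l}u_{i-1}\right). \tag{12}$$

We have $A_l\tilde u_{l-1}=A_lu_{l-1}+h_l$ and $g_l^Th_l=0$. Since $|t-1|\le|t^2-1|$ for $t\ge0$, it follows that

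$$|c_l|\le\frac{2|u_l^Th_l|+\|h_l\|^2}{\|g_l\|^2}. \tag{13}$$

The denominator is $1-O_P(\theta_1)$ by (11), so it tends to one in probability.

We prove by induction that $c_l=O_P(\theta_l)$. Suppose that $c_i=O_P(\theta_i)$ for all $i<l$, which is an empty assumption when $l=1$. By (11) and (12), both $\|h_l\|^2$ and $|f^Th_l|$ are

$$O_P\Big(\theta_l+\sum_{i=1}^{l-1}\theta_i\theta_{l-i}\Big)=O_P(\theta_l).$$

Then (13) gives $c_l=O_P(\theta_l)$, completing the induction. Taking $l=L$ and $f=v$,

$$|v^Td_L|\le|v^Th_L|+|c_L|=O_P(\theta_L)=o_P(1/m).$$

Finally, (8) and Jensen's inequality give

$$\mathbb E_0(1-\ell)_+\le\mathbb E_0\,\mathbb E^*\left(1-e^{\kappa m\,v^Td_L}\right)_+ .$$

The integrand is bounded by one and tends to zero in probability. ∎

**Theorem 3:** If $D\ge1$ is fixed and $p\eta_{D+1}\to0$, then $\liminf R\ge\rho^{D+1}$. This remains true when the error law is fixed and known, and in particular when $\varepsilon=0$ or $\varepsilon\sim N(0,I)$.

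**Proof:** Pass to a subsequence that attains the lower limit and along which each $p\eta_j$, for $j\le D+1$, converges in $[0,\infty]$. Let $L$ be the first index whose limit is zero. Since $p\eta_1\ge1$, we have $2\le L\le D+1$, and Theorem 2 applies. It suffices to prove the lower bound $\rho^L$.

*(a) The network.* On vectors with blocks $z_0,\dots,z_L\in\mathbb R^m$, define $y=Tz$ by

$$\begin{aligned}
y_0&=z_0,\\
y_1&=\gamma^{-1}z_1+\rho\gamma^{-1/2}O_1z_0,\\
y_l&=\gamma^{-1}z_l+\rho\gamma^{-1}O_lz_{l-1}\qquad(1<l<L),\\
y_L&=z_L+\rho\gamma^{-1/2}O_Lz_{L-1}.
\end{aligned} \tag{14}$$

For $H=I-\gamma T$, the identity $\rho^2+\gamma=1$ and Cauchy–Schwarz give

$$\rho^{-2}\|Hz\|^2=\sum_{l=0}^{L-2}\|z_l\|^2+\|\rho z_L-\sqrt\gamma\,O_Lz_{L-1}\|^2\le\|z\|^2 .$$

By (2), the matrix $W=I-T^{-1}$ has norm at most $\rho$. Inverting the block bidiagonal matrix $T$ shows that the direct effects of block $0$ on block $L$ are

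$$W_{[L,0]}=(-1)^{L+1}\rho^L\,\Pi. \tag{15}$$

The diagonal blocks of $W$ are zero for blocks $0$ and $L$, and equal $\rho^2I$ for the others.

To remove these self-loops, represent each coordinate of blocks $1,\dots,L-1$ by two genes. The coordinate is their sum divided by $\sqrt2$. Let $W$ act on their difference as multiplication by $-\rho^2$, with no connection to any other coordinate. This is an orthogonal change of basis of a direct sum, so the norm is still at most $\rho$. Each of the two genes has diagonal entry $(\rho^2-\rho^2)/2=0$, and together they form a feedback loop.

The coordinates of blocks $0$ and $L$ remain single genes. The construction uses $2Lm\le p$ genes, and we leave the rest isolated. The network is admissible for every choice of links.

*(b) Reduction to queries.* Draw all errors in advance and include them in the randomization. By (14), an observation is then a known function of $z=x+\varepsilon$ and of the vectors $O_lz_{l-1}$. Every design can therefore be simulated by a query scheme with the same round sizes.

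*(c) The risk.* Fix $\delta\in(0,1)$. The unit sphere can be covered by $(1+2/\sqrt\delta)^m$ caps of Euclidean radius $\sqrt\delta$, and $e_1^Tu\ge1-\delta/2$ on the cap centered at $e_1$. Hence

$$Z\ge(1+2/\sqrt\delta)^{-m}e^{\kappa m(1-\delta/2)}.$$

Choose $\kappa$ so that $\kappa\delta/2>\log(1+2/\sqrt\delta)$. Then

$$P_1(v^T\Pi w<1-\delta)\le e^{\kappa m(1-\delta)}/Z\to0,$$

so $\mathbb E_1v^T\Pi w\ge1-\delta-o(1)$.

Given an estimator $\widehat W$, form $\widehat\Pi$ using (15) and clip its entries to $[-1,1]$. Clipping cannot increase their errors. Under $P_0$, the vector $v$ is symmetric and independent of $(w,\widehat\Pi)$, so $\mathbb E_0v^T\widehat\Pi w=0$. Theorem 2 then gives $\mathbb E_1v^T\widehat\Pi w=o(1)$. The worst-case risk is at least the average risk under $P_1$ for the entry selected by $(v,w)$, and hence at least

$$\rho^L\,\mathbb E_1|v^T(\Pi-\widehat\Pi)w|\ge\rho^L\,(1-\delta-o(1)).$$

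This holds for every sequence of designs and estimators, and $\delta$ was arbitrary. ∎

## 5 THE RELAY ALGORITHM

Since $W=I-\gamma(I-H)^{-1}$, for each $D\ge1$ we have

$$W-WH^D=I-H^D-\gamma\sum_{l=0}^{D-1}H^l,\qquad \|WH^D\|\le\rho^{D+1}. \tag{16}$$

It is therefore enough to estimate $H,\dots,H^D$. The polynomial in (16) is a form of the classical best approximation to a simple pole on a disc (Al'per, 1959). Recovering direct effects from total effects by matrix inversion is known as network deconvolution (Feizi *et al.*, 2013; see also Barzel and Barabási, 2013). Step 2 below carries out Richardson's (1911) iteration experimentally.

**Step 1: Allocation of individuals:** Choose parts $j_1+\dots+j_k=D$ that attain $\eta_D$ in (3). For each $i$, form $\lfloor n_{(j_i)}/D\rfloor$ *relays* of type $i$. Such a relay contains one individual from each of the $j_i$ largest rounds. Each type uses at most a fraction $1/D$ of any round, and $k\le D$, so all relays can be taken disjoint.

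**Step 2: Perturbation along a relay:** Draw $x^{(0)}$ with independent coordinates of mean zero, variance one and fourth moment at most $K$. Random signs will do, as will standardized genotypes that meet these conditions. Take the individuals of the relay in time order. Apply $x^{(t-1)}$ to the $t$-th individual, observe $y^{(t)}$, and set

$$x^{(t)}=x^{(t-1)}-\gamma y^{(t)}.$$

**Step 3: Network reconstruction:** For $1\le t\le j_i$, let $\widehat H_{i,t}$ be the average of $x^{(t)}x^{(0)T}$ over relays of type $i$. Put $\widehat H_{i,0}=I$. For each $l\le D$, choose integers $0\le t_i\le j_i$ with sum $l$, and estimate $H^l$ by $\widehat H_{1,t_1}\cdots\widehat H_{k,t_k}$. Substitute these estimates into the polynomial in (16) to obtain $\widehat W$.

**Theorem 4:** For each $D\ge1$ there is a constant $C$, depending only on $D,\rho,K$, such that

$$R\le\rho^{D+1}+C(p\eta_D)^{-1/2}.$$

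If $p\eta_D/(\log p)^D\to\infty$, then also $\limsup R^{\max}\le\rho^{D+1}$.

**Proof:** The value of $C$ may change from line to line. We may assume that $p\eta_D\ge D$, since otherwise $\widehat W=0$ satisfies the bound. Then $n_{(j_i)}\ge p\eta_D\ge D$, so there are at least $n_{(j_i)}/(2D)$ relays of type $i$.

Along a relay,

$$x^{(t)}=H^tx^{(0)}-\gamma\sum_{q=1}^tH^{t-q}T\varepsilon^{(q)} .$$

The errors are independent of $x^{(0)}$, so $\mathbb E\,x^{(t)}x^{(0)T}=H^t$. We have $\|H\|\le\rho$, $\|\gamma T\|\le2$ and $\mathbb E(a^Tx^{(0)})^4\le(K+3)\|a\|^4$. The differences $\Delta_i=\widehat H_{i,t_i}-H^{t_i}$ are independent, and for fixed vectors $a,b$ they therefore satisfy

$$\mathbb E(a^T\Delta_ib)^2\le\frac{C\|a\|^2\|b\|^2}{n_{(j_i)}},\qquad \mathbb E\|\Delta_ib\|^2\le\frac{Cp\,\|b\|^2}{n_{(j_i)}}. \tag{17}$$

The second bound follows by summing the first over a basis.

Expand $\prod_i(H^{t_i}+\Delta_i)-H^l$. Each term contains $\Delta_i$ for $i$ in a nonempty set $S$, and its other factors are contractions. Condition successively, applying the first bound in (17) to the leftmost $\Delta_i$ and the second to the others. Any entry of the term then has second moment at most

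$$\frac Cp\prod_{i\in S}\frac{p}{n_{(j_i)}}\le\frac{C}{p\eta_D}.$$

The number of terms is bounded. With (16), this proves the first claim.

For the second claim we use the standard median-of-means device. Divide each round into $g=\lceil24\log p\rceil$ equal parts, discarding remainders, and run $g$ independent copies of the algorithm with the same parts $j_i$. In each copy, an entry of $\widehat W-(W-WH^D)$ has second moment at most

$$\tau^2=Cg^D/(p\eta_D)\to0,$$

so its absolute value is at most $2\tau$ with probability at least $3/4$.

By Hoeffding's inequality, the median of the copies violates this bound with probability at most $e^{-g/8}\le p^{-3}$. Take entrywise medians and clip them to $[-1,1]$. A union bound gives $R^{\max}\le\rho^{D+1}+2\tau+2/p$. ∎

The proof also shows that the perturbations used have covariance bounded independently of $p$.

**Theorem 5 (exact resolution):** In model (1), if the round sizes have depth $D$, then

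$$R\longrightarrow\rho^{D+1}.$$

If in addition $p\eta_D/(\log p)^D\to\infty$, then $R^{\max}\to\rho^{D+1}$.

**Proof:** Combine Theorems 3 and 4 with $R\le R^{\max}$. ∎

When effect sizes are unknown, the error still decays exponentially in the same depth.

**Lemma:** Replace $x$ in (1) by $Bx$, where $B$ is an unknown diagonal matrix with entries in $[b,1]$, for a fixed $b>0$. Include $B$ in the supremum defining $R$, and put $\rho_b=1-(1-\rho)b$. At depth $D$,

$$\rho^{D+1}\le\liminf R\le\limsup R\le4b^{-3/2}\rho_b^{D+1}.$$

**Proof:** The lower bound is Theorem 3, with $B=I$. For the upper bound, the relays now estimate powers of $H_B=I-\gamma TB$. This matrix satisfies

$$B^{1/2}H_BB^{-1/2}=I-B+B^{1/2}HB^{1/2}.$$

At unit vectors $a,a'$, the bilinear form of the right side is bounded by

$$\|(I-B)^{1/2}a\|\,\|(I-B)^{1/2}a'\|+\rho\,\|B^{1/2}a\|\,\|B^{1/2}a'\|\le\|I-(1-\rho)B\|\le\rho_b,$$

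by Cauchy–Schwarz. Hence $\|H_B^l\|\le b^{-1/2}\rho_b^l$, and the variance bounds in Theorem 4 hold with constants that also depend on $b$.

Let $G=B^{-1}(I-W)=\gamma\sum_{l\ge0}H_B^l$. Estimating the terms with $l\le D$ gives a matrix $\widehat G$ whose entries have expected error at most $2b^{-3/2}\rho_b^{D+1}+o(1)$. For $i\ne j$ we have $W_{ij}=-G_{ij}/G_{ii}$, where $G_{ii}\ge1$ and $|W_{ij}|\le1$. The estimate $-\widehat G_{ij}/\max(1,\widehat G_{ii})$ therefore has error at most $|\widehat G_{ij}-G_{ij}|+|\widehat G_{ii}-G_{ii}|$. ∎

## 6 DESIGN ANALYSES

We return to known effect sizes and evaluate (3) in several cases.

**The knapsack law:** Let $n_s=p^{\alpha_s+o(1)}$ with $0<\alpha_s<1$, and sort the exponents in decreasing order. Then $p\eta_L=p^{1-\beta(L)+o(1)}$, where

$$\beta(L)=\min\Big\{\sum_i(1-\alpha_{(j_i)})\ :\ \sum_ij_i=L,\ 1\le j_i\le r\Big\}.$$

If no $\beta(L)$ equals one, both $R$ and $R^{\max}$ tend to $\rho^{D+1}$, with $D=\max\{L:\beta(L)<1\}$. Table 1 gives examples.

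For equal exponents, $\beta(L)=\lceil L/r\rceil(1-\alpha)$. If $1/(1-\alpha)$ is not an integer, then

$$D=r\left\lfloor\frac1{1-\alpha}\right\rfloor .$$

The contributions of rounds and of sample size thus multiply.

**Table 1.** Limiting resolution for several sets of round sizes

| round sizes, in any order | depth | resolution |
|---|---|---|
| $p^{0.4}$ | 1 | $\rho^2$ |
| $p^{0.6}$ | 2 | $\rho^3$ |
| $p^{0.6},\ p^{0.3}$ | 2 | $\rho^3$ |
| $p^{0.6},\ p^{0.45}$ | 3 | $\rho^4$ |
| $p^{0.6},\ p^{0.6}$ | 4 | $\rho^5$ |
| four rounds of $p^{0.1}$ | 4 | $\rho^5$ |

**Total sample size:** Fix $D$, put $k=\lceil D/r\rceil$, and let $N\le p$ be the total number of individuals. Every allocation has $\eta_D\le(N/p)^k$, and an even allocation attains this up to a constant. If $N/p^{1-1/k}\to\infty$, an even allocation therefore achieves limiting error at most $\rho^{D+1}$. If $N/p^{1-1/k}\to0$, every allocation has limiting error at least $\rho^D$. For the target $\rho^5$, the required scale is $p^{3/4}$ with one round and $p^{1/2}$ with two or three. With four rounds, any sample size tending to infinity suffices for $R$.

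**Natural variation and follow-up experiments:** When $r=1$, the algorithm uses only independent genotypes. Away from transitions, no designed set of additive perturbations has better limiting resolution than such a cohort of the same size, even if the designed experiment is free of noise.

Now follow a cohort of size $p^{1/2}\ll n_1\ll p^{2/3}$ by one round of $n_2\ll p^{1/2}$ experiments. Then $p\eta_2\to\infty$, $p\eta_4\to0$, and

$$p\eta_3=\max(n_1^3/p^2,\ n_1n_2/p).$$

If $n_1n_2/p\to0$, the limiting resolution stays at $\rho^3$, however the experiments are chosen. If $n_1n_2/p\to\infty$, it improves to $\rho^4$.

**Order of the rounds:** The depth depends only on the sorted sizes. Away from transitions, a small pilot followed by a large designed study has the same limiting resolution as the reverse arrangement.

## 7 DISCUSSION

The network in (14) explains why identification does not settle the question of resolution. Its first block has no total effect on its last block, because the direct effects cancel those carried through the intermediate genes. To find the direct effects, a study must compose $L$ dense maps. One relay can follow at most one map per round, and separate relays can be joined only through chance overlap of their perturbations. Equation (3) counts this overlap, and Theorem 1 shows that no adaptive rule improves its order of magnitude.

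The results concern the worst case over all admissible networks and all edges. Sparse networks, or a single edge named before the study, can be easier. We treat additive perturbations only, so interventions that remove the incoming edges of a gene are outside the model. After its first round, the algorithm needs graded perturbations of many genes at once. A laboratory with a narrower choice of additive perturbations is still subject to Theorem 3, but may not attain its bound.

The limits hold for fixed $r$ and $D$, and the constant in Theorem 4 grows with $D$. Table 1 should therefore not be read as a numerical prediction for a particular genome. We have not determined the risk at the transitions, or the exact constant when effect sizes are unknown.

## 8 CONCLUSION

For contractive linear networks under additive perturbations of known size, we have determined the limiting minimax error of studies with a fixed number of adaptive rounds, away from explicit transitions. It equals $\rho^{D+1}$, where $D$ is computed from the sorted round sizes. The result covers all adaptive designs, needs no sparsity, and is attained by an explicit algorithm.
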